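\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}

\title{Learning-based Control of High-Dimensional Linear Systems: What Must Be Known in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the Bayesian regret of learning in Linear Quadratic (LQ) control depends on the dimension of the system. The prior is Gaussian, with an arbitrary mean and an arbitrary covariance shared by the independent rows of $[A,B]$. We show that regret $\tilde O(\sqrt T)$, with a constant quasi-polynomial in the dimension, is achievable if and only if one fixed linear controller of short period contracts all but polylogarithmically many state directions for most plants under the prior. The equivalence holds up to an arbitrarily small rescaling of the plant. For necessity, we convert any learning policy into such a linear controller. For sufficiency, we give a Thompson sampling algorithm that learns the remaining directions through a few input channels. Thus the usual assumption of a known stabilizing controller can be weakened by a few modes, and no further. We also show that Thompson sampling with dynamic episodes can have regret exponential in the dimension even when every plant is open-loop stable.
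\end{abstract}

\section{Introduction}

A controller that learns is useful only if the plant survives the learning. In an asymptotic sense very little prior knowledge is needed, since a bound on the order of a stabilizing regulator is enough for adaptive stabilization \cite{martensson}. The transient, however, may be enormous. For a system with many states, one would like to know what prior knowledge keeps it moderate.

We consider this question for linear systems with quadratic cost. Regret of order $\tilde O(\sqrt T)$ was obtained in \cite{ays} with a constant exponential in the dimension. The algorithms of \cite{cohen,mania,simchowitz} have polynomial constants, and the rate in \cite{simchowitz} is optimal. All three are handed a controller that stabilizes the true system.

The Bayesian theory rests on a similar premise. Ouyang, Gagrani and Jain \cite{ogj} introduced Thompson sampling with dynamic episodes ({\tt TSDE}) and bounded its expected regret by $\tilde O(\sqrt T)$ under a truncated Gaussian prior. They assumed that the optimal gain of every plant in the support stabilizes the true plant, and their simulations suggested that this might be unnecessary. The stability requirement was relaxed in \cite{gagrani}, and Thompson sampling without a given stabilizing gain was studied in \cite{kargin,kim}.

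Without such a gain, two kinds of results are available. Chen and Hazan \cite{chenhazan} proved that every policy pays an exponential cost when $B=I$ and $A$ has independent centered Gaussian entries of sufficiently large variance. In the other direction, plants with few unstable eigenvalues can be stabilized far more cheaply, under additional spectral and actuation conditions \cite{hu,zhang}. These results do not tell us on which side a given prior falls. In particular, they leave open whether learning can cheaply stabilize many modes that no fixed controller stabilizes. (Poor controllability is a separate source of difficulty \cite{tsiamis}, which we set aside.)

In this paper we answer the question for all Gaussian priors of the form used in \cite{ogj}, with no structure imposed on the nominal plant or on the covariance. The \emph{index} of a set of plants measures how many state directions the best fixed linear controller fails to contract. Theorem~\ref{thm:upper} shows that index $k$ permits regret $\exp(k^{O(1)})\,\tilde O(\sqrt T)$. Theorem~\ref{thm:lower}, our main result, is the converse: if any policy has regret at most $e^\ell$, then most plants, scaled by $1-\epsilon$, lie in a set of index $(\ell/\epsilon)^{O(1)}$. Hence quasi-polynomial regret and polylogarithmic index have the same threshold (Corollary~\ref{cor:threshold}). Theorem~\ref{thm:tsde} shows that {\tt TSDE} does not reach this threshold.

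The converse is related in spirit to the fact that nonlinear time-varying control does not improve robust stabilization against unstructured dynamic uncertainty \cite{kgp}, and to the reduction of adaptive matrix-vector algorithms to Krylov methods under rotation invariance \cite{chewi}. Here the uncertainty is a constant matrix and there is no such invariance. We instead use Talagrand's transportation inequality \cite{talagrand} to extract from a policy a linear system response in the sense of \cite{sls}. We analyze that response by the Gaussian conditioning technique found in \cite{bolthausen,chenhazan}. The algorithm combines switching upon falsification \cite{fubarmish} with the counting argument behind the eluder dimension \cite{eluder}.

\section{Problem Formulation}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The $k$th largest singular value is $\sigma_k(\cdot)$, taken to be zero if $k$ exceeds the dimension. The letters $C,c$ denote positive absolute constants that may change from line to line. Standard facts on nets, Gaussian concentration and Gaussian matrices can be found in \cite{vershynin}.

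\subsection{Preliminaries: Stochastic Linear Quadratic Control}

The state $x_t\in\R^n$, the input $u_t\in\R^m$ and the cost obey
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,
\end{equation}
with $x_1=0$, independent $w_t\sim N(0,I)$, and $Q,R\succ0$. Put $d=n+m$, $\theta^\top=[A,B]$ and $z_t=(x_t,u_t)\in\R^d$. A policy chooses $u_t$, possibly at random, from the history $h_t=(x_{1:t},u_{1:t-1})$.

For stabilizable $\theta$, the Riccati solution $S=S(\theta)$ and the optimal gain $G=G(\theta)$ satisfy
\begin{equation}\label{eq:riccati}
S=Q+G^\top RG+(A+BG)^\top S(A+BG),\qquad G=-(R+B^\top SB)^{-1}B^\top SA.
\end{equation}
The optimal average cost is $J(\theta)=\tr S$. Completing the square gives, for any input,
\begin{equation}\label{eq:bellman}
c_t-J(\theta)=(u_t-Gx_t)^\top(R+B^\top SB)(u_t-Gx_t)+x_t^\top Sx_t-\ee[x_{t+1}^\top Sx_{t+1}\mid z_t,\theta].
\end{equation}

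\subsection{Reinforcement Learning with a Gaussian Prior}

The true parameter $\theta_1^\top=[A_1,B_1]$ has prior $\mu_1$, and $\mu_t$ is its posterior given $h_t$. The expected regret of a policy $\pi$ is
\begin{equation}
R(T,\pi)=\ee\Big[\sum_{t=1}^T\big(c_t-J(\theta_1)\big)\Big].
\end{equation}

\begin{assumption}\label{as:prior}
The prior $\mu_1=\bar\mu_1|_{\Omega_1}$ is obtained by conditioning on a set $\Omega_1$ the law $\bar\mu_1$ of
\begin{equation}\label{eq:prior}
\theta^\top=\hat\theta_1^\top+W\Sigma_1^{1/2}.
\end{equation}
Here $\hat\theta_1\in\R^{d\times n}$, $\Sigma_1\succeq0$, and $W\in\R^{n\times d}$ has independent $N(0,1)$ entries.
\end{assumption}

This is the prior of \cite{ogj}, except that $\Sigma_1$ may be singular.

\begin{assumption}\label{as:size}
For some $M\ge d+1$, the matrices $\hat\theta_1,\Sigma_1,Q,Q^{-1},R,R^{-1}$ have norm at most $M$. The set $\Omega_1$ is \emph{admissible}: it is compact, and each $\theta\in\Omega_1$ is stabilizable with $\|\theta\|\le M$ and $\|S(\theta)\|\le M$.
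\end{assumption}

Both assumptions are in force throughout, and one should think of $M$ as polynomial in $n$. Assumption~\ref{as:size} says that each plant would be easy to control if it were known. It does not require the gain of one plant to stabilize another. We record two elementary consequences, proved in the appendix.

\begin{lemma}\label{lm:basic}
(a) On $\Omega_1$ the map $G$ is bounded by $M^C$ and is $M^C$-Lipschitz.

(b) For every policy and all $T_0\le T$, we have $\ee\sum_{t\le T_0}c_t\le R(T,\pi)+T_0M^2+M^4$.
\end{lemma}

\subsection{Linear Controllers and the Index}

A \emph{linear controller of period $L$} is a collection $K=(K_{ji})_{0\le i\le j<L}$ of $m\times n$ matrices. With time counted from the start of the current period, it applies
\begin{equation}\label{eq:K}
u_j=\sum_{i\le j}K_{ji}x_i,\qquad 0\le j<L.
\end{equation}
Its gains do not depend on the data. Without noise, one period on plant $\theta$ gives $x_L=P_K(\theta)x_0$ for a matrix $P_K(\theta)$.

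\begin{definition}
The index $\ind(\Omega)$ of a set of plants is the least integer $k\ge\log M$ for which there is a linear controller of period $L\le k$, with all $\|K_{ji}\|\le e^k$, such that
\[
\sigma_k\big(P_K(\theta)\big)\le\tfrac12\qquad\text{for every }\theta\in\Omega .
\]
\end{definition}

So one period halves the state on a subspace of codimension less than $k$, which may depend on $\theta$. The index never exceeds $\max(n+1,\lceil\log M\rceil)$. It is $O(\log M)$ if one gain of norm at most $M^C$ makes $\|A+BG\|$ smaller than a constant below one on all of $\Omega$. It is also small, with $K=0$, if a low power of each $A$ has few singular values above $1/2$.

\section{A Thompson Sampling Based Control Policy}

Let $k=\ind(\Omega_1)$, which is at least $2$, and fix a controller $K$ that attains it. In this section, the next one and their proofs, $\Gamma$ denotes a number of the form $\exp(k^C)$ that may change from line to line. Note that $d,M\le\Gamma$ and that $\Gamma^{k^C}$ is again of this form.

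Add offsets, stacked in a vector $o_j\in\R^{mL}$, to the inputs \eqref{eq:K} of the $j$th period. Without noise, the states $y_j$ at the starts of the periods satisfy
\begin{equation}\label{eq:lift}
y_{j+1}=P(\theta)y_j+D(\theta)o_j,
\end{equation}
where $P=P_K$ and $\|P\|,\|D\|\le\Gamma$. The next lemma, proved in the appendix, shows that a few fixed offset directions are enough for most plants.

\begin{lemma}\label{lm:sketch}
There are an integer $p\le k^C$, a matrix $H\in\R^{mL\times p}$ with $\|H\|\le\Gamma$, and a compact set $\Omega'\subset\Omega_1$ with $\mu_1(\Omega')\ge1-e^{-k}$, with the following property. For each $\theta\in\Omega'$, the pair $(P(\theta),D(\theta)H)$ is stabilizable, and its Riccati solution for identity weights has norm at most $\Gamma$.
\end{lemma}

For the rest of this section and the next, the prior is $\mu_1|_{\Omega'}$ and $\mu_t$ is the corresponding posterior. We use offsets $o_j=H\nu_j$. Let $\hat G(\theta)$ be the optimal gain of the pair in Lemma~\ref{lm:sketch}, and put
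\[
\Phi(\theta)=[P(\theta),D(\theta)H],\qquad \zeta_j=(y_j,\nu_j),\qquad X_j=\max_{i\le j}|y_i|.
\]
By \eqref{eq:riccati} for this pair, a large enough $\Gamma_0=\exp(k^C)$ satisfies, on $\Omega'$,
\begin{equation}\label{eq:G0}
\|\Phi\|\le\Gamma_0,\qquad 1+\|\hat G\|\le\Gamma_0,\qquad \sum_{i\ge0}\|(P+DH\hat G)^i\|\le\Gamma_0.
\end{equation}
We also take $\Gamma_0$ so large that, if a plant $\theta\in\Omega'$ runs for a period with state and input disturbances of norm at most $\bar w$, then
\begin{equation}\label{eq:fit}
|y_{j+1}-\Phi(\theta)\zeta_j|\le\Gamma_0\bar w.
\end{equation}

The following routine keeps a posterior sample until its prediction error is large relative to the past states.

\begin{algorithm}[H]
\caption{{\tt STAB}}
\begin{algorithmic}
\STATE Input: $K,H,\Gamma_0$
\STATE Initialization: $j\leftarrow0$, $y_0\leftarrow$ the current state
\FOR{each episode}
\STATE Draw $\tilde\theta$ from the current posterior
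\REPEAT
\STATE $\nu_j\leftarrow\hat G(\tilde\theta)y_j$
\STATE Run one period of $K$ with offsets $H\nu_j$, adding an independent $\eta_t\sim N(0,I)$ to each input
\STATE Observe $y_{j+1}$ and set $j\leftarrow j+1$
\UNTIL{$|y_j-\Phi(\tilde\theta)\zeta_{j-1}|>X_{j-1}/(2\Gamma_0)$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The full policy, Thompson Sampling with Sketched Inputs ({\tt TSSI}), is given the horizon $T$. Let $\lambda=\log(eT)$ and $\tau=\lceil\Gamma_1\lambda^2\sqrt T\rceil$. The numbers $\Gamma_1,\Gamma_2$ are of the form $\exp(k^C)$ and are fixed in the analysis.

\begin{algorithm}[H]
\caption{{\tt TSSI}}
\begin{algorithmic}
\STATE Run {\tt STAB} for the first $\min(\tau,T)$ steps
\STATE If time remains, draw $\theta^\sharp\sim\mu_{\tau+1}$ and apply $u_t=G(\theta^\sharp)x_t$ as long as $|x_t|\le\Gamma_2\sqrt\lambda$
\STATE If this bound is ever violated, restart {\tt STAB} and run it until time $T$
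\end{algorithmic}
\end{algorithm}

\section{Regret Analysis: A Small Index Is Sufficient}

\begin{theorem}\label{thm:upper}
Let $k=\ind(\Omega_1)$. There is a compact $\Omega'\subset\Omega_1$ with $\mu_1(\Omega')\ge1-e^{-k}$ such that, under the prior $\mu_1|_{\Omega'}$ and for every $T$,
\[
R(T,\text{\tt TSSI})\le\exp(k^C)\sqrt T\log^3(eT).
\]
\end{theorem}

We first bound the state and then the error of $\theta^\sharp$. It is convenient to imagine that a sample $\tilde\theta_s\sim\mu_s$ is drawn at every time $s\le T$, whether or not it is used. Let $\bar w$ be the largest of the norms $|w_t|$ and $|\eta_t|$ for $t\le T$, and $|x_{t+1}-\tilde\theta_s^\top z_t|$ for $t<s\le T$. The pairs $(\tilde\theta_s,h_s)$ and $(\theta_1,h_s)$ have the same law. Hence $\bar w$ is a maximum of at most $3T^2$ norms of standard Gaussian vectors, and
\begin{equation}\label{eq:wbar}
\ee[\bar w^4]\le Cd^2\lambda^2,\qquad \pp\big(\bar w>C\sqrt{d\lambda}\big)\le T^{-2}.
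\end{equation}

\begin{lemma}\label{lm:state}
Throughout a run of {\tt STAB}, $|z_t|\le\Gamma(|y_0|+\bar w)$.
\end{lemma}

\begin{proof}
Put $\omega=\Gamma_0\bar w$ and $\delta=1/(32\Gamma_0^3)$. Within period $j$ we have $|z_t|\le\Gamma(|y_j|+\bar w)$, so it suffices to bound $X_j$. Inequality \eqref{eq:fit} holds for $\theta_1$ in every period. It also holds for a sample $\tilde\theta$ in every period completed before the draw, because the observed data form a trajectory of $\tilde\theta$ with disturbances of norm at most $\bar w$.

\emph{Growth in one episode.} We always have $X_{j+1}\le\Gamma_0^2X_j+\omega$. If the test is not triggered by the periods $j_0,\dots,j-1$, then during these periods $y$ follows the sampled closed loop with errors at most $X_j/(2\Gamma_0)$. By \eqref{eq:G0}, $X_j\le\Gamma_0X_{j_0}+X_j/2$, so $X_j\le2\Gamma_0X_{j_0}$.

Consequently, $X_j\le\Gamma(|y_0|+\omega)$ when it first reaches $\omega/\delta$, and from then on it grows by a factor of at most $4\Gamma_0^3$ per episode. Let $j_1<j_2<\cdots$ be the periods that end an episode and have $X_{j_i}\ge\omega/\delta$. It remains to show that there are at most $k^C$ of them.

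\emph{The regressors are nearly low-dimensional.} For the true plant write $P=P_0+P_1$, with $\|P_0\|\le1/2$, $\|P_1\|\le\Gamma_0$ and $\operatorname{rank}P_1<k$. Then
\[
y_j=P_0^jy_0+\sum_{i<j}P_0^i\big(P_1y_{j-1-i}+DH\nu_{j-1-i}+\omega_{j-1-i}\big),\qquad|\omega_i|\le\omega.
\]
Let $q=\lceil\log_2(5\Gamma_0^2/\delta)\rceil$, and let $\mathcal U_0$ be the span of the columns of $P_0^i[y_0,P_1,DH]$ for $i<q$. The distance from $y_j$ to $\mathcal U_0$ is at most $5\Gamma_0^22^{-q}X_j+2\omega$. Hence $\zeta_{j_i}/X_{j_i}$ is within $3\delta$ of its projection $a_i$ onto $\mathcal U=\mathcal U_0\times\R^p$. We have $|a_i|\le\Gamma_0$ and $r:=\dim\mathcal U\le q(k+p)+p$.

\emph{Counting.} Let $\Delta_i$ be $\Phi(\theta_1)-\Phi(\tilde\theta)$ for the sample used in period $j_i$, so that $\|\Delta_i\|\le2\Gamma_0$. The test and \eqref{eq:fit} give
\[
|\Delta_ia_i|\ge\frac1{2\Gamma_0}-7\Gamma_0\delta\ge\frac1{4\Gamma_0},\qquad
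|\Delta_ia_{i'}|\le8\Gamma_0\delta=\frac1{4\Gamma_0^2}\quad(i'<i).
\]
On $\mathcal U$ define $V_i=(8\Gamma_0^2)^{-2}I+\sum_{i'<i}a_{i'}a_{i'}^\top$. For $i\le\Gamma_0^2$ we get $\|\Delta_iV_i^{1/2}\|^2\le1/(8\Gamma_0^2)$, and therefore $a_i^\top V_i^{-1}a_i\ge1/2$. It follows that
\[
(3/2)^i\le\det V_{i+1}/\det V_1\le(65\Gamma_0^8)^r.
\]
Thus $i\le C(k+p)\log^2\Gamma_0$. For $\Gamma_0$ large enough this is less than $\Gamma_0^2-1$, so it bounds the length of the whole sequence $(j_i)$. The bound is at most $k^C$.
\end{proof}

The next lemma is a least squares estimate, and its proof is in the appendix.

\begin{lemma}\label{lm:est}
Suppose that $\tau<T$ and $\Gamma_1$ is large enough. With probability at least $1-CT^{-2}$,
\[
\bar w\le C\sqrt{d\lambda}\qquad\text{and}\qquad\|\theta^\sharp-\theta_1\|^2\le\Gamma\lambda^2/\tau,
\]
where $\Gamma$ does not depend on $\Gamma_1$ or $\Gamma_2$.
\end{lemma}

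\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:riccati}, the optimal closed loop contracts the norm $|S(\theta_1)^{1/2}x|$ by the factor $(1-M^{-2})^{1/2}$. Using Lemma~\ref{lm:basic}(a), choose $\Gamma_1$ so that, on the event of Lemma~\ref{lm:est}, $A_1+B_1G(\theta^\sharp)$ contracts it by the factor $1-M^{-2}/4$. On that event Lemma~\ref{lm:state} gives $|x_{\tau+1}|\le\Gamma\sqrt\lambda$. Hence, for a large enough $\Gamma_2$, the third step of {\tt TSSI} is never reached on it.

Summing \eqref{eq:bellman} gives
\[
R(T,\text{\tt TSSI})\le2M^3\,\ee\sum_{t\le T}|u_t-G(\theta_1)x_t|^2.
\]
By Lemma~\ref{lm:state} and the switching rule, every summand is at most $\Gamma(\bar w^2+\lambda)$ on every sample path. By \eqref{eq:wbar}, the times $t\le\tau$ contribute at most $\Gamma\lambda\tau$. The later times contribute at most $\Gamma T\lambda^3/\tau$ on the event of Lemma~\ref{lm:est}. On its complement they contribute at most $\Gamma\lambda$, by the Cauchy--Schwarz inequality. The total is at most $\Gamma\lambda^3\sqrt T$.
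\end{proof}

\section{Regret Analysis: A Small Index Is Necessary}

We return to the prior $\mu_1$ of Assumption~\ref{as:prior}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_1$ with the following property. Let $0<\epsilon<1$ and $\ell\ge\log(M/\epsilon)$, and suppose that $\bar\mu_1(\Omega_1)\ge e^{-\ell}$. If some policy has $R(T,\pi)\le e^\ell$ at some horizon $T\ge C_1\ell/\epsilon$, then there is a compact $\Omega'\subset\Omega_1$ with
\[
\mu_1(\Omega')\ge1-e^{-\ell}\qquad\text{and}\qquad\ind\big((1-\epsilon)\Omega'\big)\le C(\ell/\epsilon)^{11}.
\]
\end{theorem}

To combine the two theorems, take any sequence of problems indexed by $n$, with $M=n^{O(1)}$. For a gain $\gamma>0$, let $\bar\mu_1^\gamma$ be the law of $\gamma\theta$ under \eqref{eq:prior}. Consider two statements about $\gamma$.
\begin{itemize}
\item[(L)] There are admissible sets of $\bar\mu_1^\gamma$-mass tending to one such that, under the conditioned priors, $\inf_\pi R(T,\pi)\le\exp\big((\log n)^{O(1)}\big)\sqrt T\log^3(eT)$ for all $T$.
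\item[(S)] There are admissible sets of $\bar\mu_1^\gamma$-mass tending to one whose index is $(\log n)^{O(1)}$.
\end{itemize}

\begin{corollary}\label{cor:threshold}
There is a $\gamma_*\in[0,\infty]$ such that (L) and (S) both hold for $\gamma<\gamma_*$ and both fail for $\gamma>\gamma_*$. The same is true, with a possibly different $\gamma_*$, if $(\log n)^{O(1)}$ is replaced by $n^{o(1)}$ in both statements.
\end{corollary}

When the prior does not favor a sign for $B$, the condition concerns $A$ alone.

\begin{corollary}\label{cor:centered}
In Theorem~\ref{thm:lower}, suppose also that $B$ has mean zero and is independent of $A$ under $\bar\mu_1$. Then the index bound is attained with $K=0$, and every plant in $\Omega'$ has at most $C(\ell/\epsilon)^{13}$ open-loop eigenvalues of modulus at least $1/(1-\epsilon)$.
\end{corollary}

For example, let $M=n^{O(1)}$, $\bar\mu_1(\Omega_1)\ge1/2$ and $a>0$. In this setting, $n^a$ eigenvalues of modulus at least $1.01$ force regret $\exp(\Omega(n^{a/13}))$ at all horizons $T\ge n$. This holds for every such matrix $A$, even when $A$ is known exactly.

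The proof of Theorem~\ref{thm:lower} has three steps. We replace the policy by a linear response of the nominal plant, bound the effect of the uncertainty on that response, and read off a controller.

In the three lemmas below, $T\ge3$ and $\ell\ge\log(MT)$. Sequences of length $T$ are stacked into vectors. A matrix with $T\times T$ blocks is \emph{causal} if it is block lower triangular, and \emph{strictly causal} if its diagonal blocks vanish too. A single subscript denotes a block row.

\begin{lemma}\label{lm:linear}
Suppose that, for $\theta_1\sim\bar\mu_1$, some policy achieves
\begin{equation}\label{eq:hyp}
\pp\Big(\sum_{t\le T}|z_t|^2\le e^{2\ell}\Big)\ge e^{-\ell}.
\end{equation}
Then there are a lower triangular $\Lambda\in\R^{T\times T}$, a causal $E\in\R^{nT\times nT}$ and a strictly causal $\bz\in\R^{dT\times nT}$, all deterministic, with the following properties. Split $\bz_t$ into state rows $\bx_t$ and input rows $\bu_t$, and put
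\[
\bv=(\Lambda\otimes I)(I+E),\qquad Y=(\Lambda^{-1}\otimes\Sigma_1^{1/2})\bz.
\]
Then
\begin{align}
&\bx_{t+1}=\hat\theta_1^\top\bz_t+\bv_t\quad(t<T),\label{eq:a}\\
&\|\Lambda^{-1}\|\le1,\qquad\|\bz\|_F\le e^\ell,\qquad\|E\|_F^2\le CT^2\ell,\label{eq:b}\\
&\Big\|\sum_ta_tY_t\Big\|_F\le(1+1/T)|a|\quad\text{for all }a\in\R^T.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
By averaging, we can fix the internal randomness of the policy and keep \eqref{eq:hyp}.

\emph{Innovations.} Let $v_t=x_{t+1}-\hat\theta_1^\top z_t=W\Sigma_1^{1/2}z_t+w_t$ and $Z=[z_1,\dots,z_T]$. Let $\Lambda'$ be the lower Cholesky factor of $I+Z^\top\Sigma_1Z$. Its first $t$ rows are determined by $z_1,\dots,z_t$. Define $g$ by $v=(\Lambda'\otimes I)g$.

Given $W$, the density of $v_{1:t}$ is $\prod_{s\le t}\varphi(v_s-W\Sigma_1^{1/2}z_s)$, where $\varphi$ is the standard Gaussian density and $z_s$ is a function of $v_{1:s-1}$. Integrating out $W$ yields the same formula as for fixed regressors. So the law of $v_t$ given the past is $N(\sum_{s<t}\Lambda'_{ts}g_s,(\Lambda'_{tt})^2I)$, and $g$ is standard Gaussian in $\R^{nT}$. By induction, $z_t$ is a function of $g_{1:t-1}$ and $v_t$ is a function of $g_{1:t}$.

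\emph{Freezing the covariance.} On the event in \eqref{eq:hyp} we have $\|\Lambda'\|\le e^{2\ell}$. Cut the range of each entry of $\Lambda'$ into intervals of length $1/(nT^2)$. This produces at most $e^{CT^2\ell}$ cells. So there is a sub-event $\mathcal E$, of probability at least $e^{-CT^2\ell}$, on which $\Lambda'$ stays in one cell. Let $\Lambda$ be a value that $\Lambda'$ takes on $\mathcal E$. Since $\Lambda\Lambda^\top\succeq I$, we have $\|\Lambda^{-1}\|\le1$ and
\begin{equation}\label{eq:frozen}
\|\Lambda^{-1}\Lambda'-I\|\le1/(nT)\quad\text{on }\mathcal E.
\end{equation}

\emph{Causal coupling.} We use Talagrand's inequality in its triangular form \cite{talagrand,bkm}. It states that if $\xi$ is standard Gaussian and a law $\nu$ has relative entropy $\mathcal D$ with respect to the law of $\xi$, then there is a map $\mathcal T$, whose $i$th coordinate depends only on the first $i$ coordinates, such that $\mathcal T(\xi)\sim\nu$ and $\ee|\mathcal T(\xi)-\xi|^2\le2\mathcal D$.

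Apply this to the law of $g$ given $\mathcal E$, for which $\mathcal D=\log(1/\pp(\mathcal E))\le CT^2\ell$. From now on set $g=\mathcal T(\xi)$. Then $\mathcal E$ holds almost surely, $z_t$ depends only on $\xi_{1:t-1}$, and $v_t$ depends only on $\xi_{1:t}$.

\emph{Projection.} Define $\bz=\ee[z\xi^\top]$, $\bv=\ee[v\xi^\top]$ and $E=(\Lambda^{-1}\otimes I)\bv-I$. The causality claims follow from the independence of the blocks of $\xi$, and \eqref{eq:a} follows by linearity.

Bessel's inequality gives $\|\ee[f\xi^\top]\|_F^2\le\ee|f|^2$ for any random vector $f$. With $f=z$ we get $\|\bz\|_F\le e^\ell$. With $f=(\Lambda^{-1}\Lambda'\otimes I)g-\xi$ and \eqref{eq:frozen} we get $\|E\|_F\le1+2\sqrt{2\mathcal D}$. Finally, take $f=\Sigma_1^{1/2}Z\Lambda^{-\top}a$. Then $\ee[f\xi^\top]=\sum_ta_tY_t$ and $|f|\le|\Lambda'^\top\Lambda^{-\top}a|\le(1+1/T)|a|$, which proves \eqref{eq:c}.
\end{proof}

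Condition \eqref{eq:c} acts as a small-gain condition for the random part of the plant.

\begin{lemma}\label{lm:random}
Let $Y\in\R^{dT\times nT}$ be deterministic and strictly causal. Suppose that $\|Y\|^2\le1/(20T^5\ell)$ and $\|\sum_ta_tY_t\|_F\le(1+3/T)|a|$ for all $a$. Then, with probability at least $1-e^{-\ell}$ over $W$,
\[
\big\|\big(I-(I\otimes W)Y\big)^{-1}\big\|\le e^{C\ell}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $b^0$ and put $b^{j+1}=(I\otimes W)Yb^j$. By strict causality, the inverse maps $b^0$ to $\sum_{j<T}b^j$. Let $U_j=[Y_1b^j,\dots,Y_Tb^j]\in\R^{d\times T}$, so that $b^{j+1}=\operatorname{vec}(WU_j)$.

Apply the Gram--Schmidt procedure to the columns of $U_0,U_1,\dots,U_{T-1}$ in this order. Each new unit vector is orthogonal to the earlier ones and is determined by their images under $W$. Its own image is therefore a fresh standard Gaussian vector. Collect these images, inserting an independent Gaussian column whenever no new vector arises. We obtain a standard Gaussian matrix $\mathcal G\in\R^{n\times T^2}$ and random matrices $R_j\in\R^{T^2\times T}$ with
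\[
WU_j=\mathcal GR_j,\qquad\|R_j\|=\|U_j\|.
\]

Define
\[
\chi=\sup_{|a|\le1,\ \|R'\|\le1}\Big|\sum_ta_tY_t\operatorname{vec}(\mathcal GR')\Big|,
\]
where $R'$ ranges over $\R^{T^2\times T}$. Then $\|U_{j+1}\|\le\chi\|U_j\|$, and $\|U_0\|\le1$.

For fixed $(a,R')$, the norm under the supremum has mean at most $1+3/T$ and is $\|Y\|$-Lipschitz in $\mathcal G$. By Gaussian concentration, it exceeds $1+4/T$ with probability at most $e^{-10T^3\ell}$. Take $1/(4T)$-nets of the two unit balls. Their product has at most $(9T)^{T+T^3}\le e^{6T^3\ell}$ points. By bilinearity,
\[
\chi\le1+4/T+\chi/(2T)
\]
except with probability $e^{-4\ell}$, and in that case $\|U_j\|\le e^5$ for all $j<T$.

Markov's inequality gives $\|\mathcal G\|_F\le e^{3\ell}$ except with probability $e^{-4\ell}$. On both events, $|b^{j+1}|\le\|\mathcal G\|_F\|R_j\|\le e^{C\ell}$. A union bound over the $nT\le e^\ell$ coordinate vectors $b^0$ completes the proof.
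\end{proof}

\begin{lemma}\label{lm:controller}
Under \eqref{eq:hyp}, there are a linear controller $K$ of period $T-2$, with all $\|K_{ji}\|\le e^{CT\ell}$, and an integer $k\le CT^9\ell^2$, such that
\[
\bar\mu_1\big\{\theta:\sigma_k(P_K(\theta))\le e^{C\ell}\big\}\ge1-e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Take the matrices of Lemma~\ref{lm:linear} and put $\delta^2=1/(80T^5\ell)$.

\emph{Removing a few directions.} The $n\times n$ matrix $\Xi=\sum_{t,s}(E_{ts}^\top E_{ts}+Y_{ts}^\top Y_{ts})$ has trace at most $CT^2\ell$, by \eqref{eq:b} and \eqref{eq:c}. Let $\Pi_0$ be its spectral projector for the eigenvalues at most $\delta^2/T$, and let $\Pi=I_T\otimes\Pi_0$. Each block column of $E\Pi$ and of $Y\Pi$ has norm at most $\delta/\sqrt T$. Hence
\[
\|E\Pi\|\le\delta,\qquad\|Y\Pi\|\le\delta,\qquad\operatorname{rank}(I-\Pi)\le T^2\tr(\Xi)/\delta^2\le CT^9\ell^2.
\]
The matrix $N=(I+E\Pi)^{-1}$ is causal, has norm at most $1/(1-\delta)$, and satisfies
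\begin{equation}\label{eq:N}
(I+E)\Pi N=I-(I-\Pi)N.
\end{equation}
Thus $\tilde Y=Y\Pi N$ meets the hypotheses of Lemma~\ref{lm:random}.

\emph{The controller.} The matrix $\Psi=\bz\Pi N(\Lambda^{-1}\otimes I)$ is strictly causal and has norm at most $2e^\ell$. Let $\Psi^u_{ts}$ be the input rows of its blocks. With $z_1=0$, consider the rule
\begin{equation}\label{eq:rule}
u_t=\sum_{s<t}\Psi^u_{ts}\big(x_{s+1}-\hat\theta_1^\top z_s\big),\qquad2\le t<T.
\end{equation}
Eliminating the earlier inputs recursively expresses $u_t$ through $x_2,\dots,x_t$, with gains of norm at most $e^{CT\ell}$. This defines a deterministic controller $K$, one period of which leads from $x_2$ to $x_T$.

\emph{Its closed loop.} Fix $W$ in the event of Lemma~\ref{lm:random} for $\tilde Y$, and let $\theta$ be given by \eqref{eq:prior}. For $x\in\R^n$, with $e_1$ the first coordinate vector of $\R^T$, put
\[
b=\big(I-(I\otimes W)\tilde Y\big)^{-1}(\Lambda^{-1}e_1\otimes x),\qquad v=(\Lambda\otimes I)b,\qquad z=\Psi v=\bz\Pi Nb.
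\]
These are linear in $x$, and $|z|\le e^{C\ell}|x|$. Multiplying the equation for $b$ by $\Lambda\otimes I$ gives
\begin{equation}\label{eq:loop}
v=(I\otimes W\Sigma_1^{1/2})z+e_1\otimes x.
\end{equation}

Now restrict $x$ to the subspace on which $(I-\Pi)Nb=0$. By \eqref{eq:a} and \eqref{eq:N}, the sequence $z$ then satisfies $x_{t+1}=\hat\theta_1^\top z_t+v_t$ for $t<T$. Strict causality gives $z_1=0$. Together with \eqref{eq:loop}, this shows that $x_2=x$, that $x_{t+1}=\theta^\top z_t$ for $2\le t<T$, and that the inputs obey \eqref{eq:rule}. Therefore
\[
|P_K(\theta)x|=|x_T|\le e^{C\ell}|x|
\]
on a subspace of codimension at most $\operatorname{rank}(I-\Pi)$. The min-max formula for singular values gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $T_0=\lceil C_1\ell/\epsilon\rceil\le T$ and $\ell'=4\ell+\log T_0$. We have $|z_t|^2\le Mc_t$. By Lemma~\ref{lm:basic}(b) and Markov's inequality,
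\[
\sum_{t\le T_0}|z_t|^2\le2M(e^\ell+T_0M^2+M^4)\le e^{2\ell'}
\]
with probability at least $1/2$ under $\mu_1$. Under $\bar\mu_1$ the same policy achieves this with probability at least $e^{-\ell}/2\ge e^{-\ell'}$.

Apply Lemma~\ref{lm:controller} with $(T_0,\ell')$, and let $\Omega'$ be the intersection of $\Omega_1$ with the closed set given there. Then $\mu_1(\Omega')\ge1-e^{\ell-\ell'}\ge1-e^{-\ell}$.

Define $K'_{ji}=(1-\epsilon)^{j-i}K_{ji}$. Scaling the $j$th state and input of a period by $(1-\epsilon)^j$ shows that
\[
P_{K'}\big((1-\epsilon)\theta\big)=(1-\epsilon)^{T_0-2}P_K(\theta).
\]
On $\Omega'$ the $k$th singular value of this matrix is at most $\exp(2-C_1\ell+C\ell')$, where $C$ does not depend on $C_1$. Since $\ell'\le6\ell+\log(2C_1)$, this is at most $1/2$ for large $C_1$. Finally, $k$, the period, $\log M$ and the logarithm of the gain bound are all at most $C(\ell/\epsilon)^{11}$.
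\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
By Theorem~\ref{thm:upper}, (S) at $\gamma$ implies (L) at $\gamma$. Conversely, suppose that (L) holds at $\gamma$ with the factor $e^{a_n}$, and fix $\epsilon$. We may assume $a_n\ge\log(M/\epsilon)$. For large $n$, Theorem~\ref{thm:lower} applies with $\ell=2a_n$ and $T=\lceil C_1\ell/\epsilon\rceil$. The scaled sets are admissible, since using the gain $G(\theta)$ shows that $S((1-\epsilon)\theta)\preceq S(\theta)$. So (S) holds at $(1-\epsilon)\gamma$. Let $\gamma_*$ be the supremum of the gains that satisfy (L), or zero if there are none. The argument for $n^{o(1)}$ is identical.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:centered}]
Here $\hat\theta_1^\top=[\hat A,0]$ and $\Sigma_1$ is block diagonal. Replacing every $\bu_t$ by zero preserves \eqref{eq:a}--\eqref{eq:c}, and \eqref{eq:rule} then gives $K=0$. So $\sigma_k(((1-\epsilon)A)^L)\le1/2$ on $\Omega'$, with $L\le C\ell/\epsilon$ and $k\le C(\ell/\epsilon)^{11}$.

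Suppose that $(1-\epsilon)A$ has $r$ eigenvalues of modulus at least one. Weyl's product inequality between eigenvalues and singular values gives $1\le(2M^L)^k2^{-r}$. Hence $r\le k(1+L\log_2M)\le C(\ell/\epsilon)^{13}$.
\end{proof}

\begin{remark}
Conditions \eqref{eq:a}--\eqref{eq:c} follow from small regret and imply a small index. They involve the prior only through $\hat\theta_1$ and $\Sigma_1$. Once the small matrix $\Lambda$ is fixed, they are convex in $(\bz,E)$.
\end{remark}

\section{An Example Where TSDE Fails}

We recall {\tt TSDE} from \cite{ogj}. The untruncated posterior $\bar\mu_t$ has independent Gaussian columns with covariance $\Sigma_t=(\Sigma_1^{-1}+\sum_{s<t}z_sz_s^\top)^{-1}$, and $\mu_t=\bar\mu_t|_{\Omega_1}$. Episode $i$ starts at time $t_i$ and applies the optimal gain of one sample from $\mu_{t_i}$. The next episode starts as soon as $t>t_i+T_{i-1}$ or $\det\Sigma_t<\frac12\det\Sigma_{t_i}$. Here $T_{i-1}$ is the length of the previous episode, and $T_0=t_1=1$.

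Take $m=n$, $Q=I$, $R=\varrho I$, and
\[
\hat\theta_1^\top=[0,I],\qquad\Sigma_1=\tfrac1n\operatorname{diag}(\alpha^2I,\beta^2I),\qquad\Omega_0=\{\|A\|\le3,\ \|B-I\|\le3\beta\}.
\]

\begin{theorem}\label{thm:tsde}
For each $\alpha\in(1/\sqrt2,1)$ there are $\beta,\varrho,\kappa>0$ such that the following holds for all large $n$. For every compact $\Omega_1\subset\Omega_0$ with $\bar\mu_1(\Omega_1)\ge1/2$ and every $T\ge n$,
\[
R(T,\text{\tt TSDE})\ge e^{\kappa n}.
\]
\end{theorem}

For fixed $L$ we have $\|A^L\|\le(L+1)\alpha^L+o(1)$ with probability tending to one \cite{baiyin}. So $\Omega_1$ can be chosen to have mass tending to one, to contain only stable plants, and to have index $O(\log n)$. By Theorem~\ref{thm:upper}, it can also be chosen so that {\tt TSSI} has a quasi-polynomial regret constant.

\begin{proof}
Choose $0<\epsilon\le1/9$ so that $\chi=(1-3\epsilon)^2$ satisfies $2\alpha^2\chi>1$. Choose $\beta,\varrho$ with $48\beta+6\sqrt\varrho\le\epsilon$.

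On $\Omega_0$ we have $\|B^{-1}\|\le2$, and the gain $-B^{-1}A$ shows that $S\preceq(1+36\varrho)I$. By \eqref{eq:riccati}, $\|A+BG\|\le6\sqrt\varrho$, and so $\|G\|\le8$. If $[\tilde A,\tilde B]$ is the sample in use at time $t$, it follows that
\[
x_{t+1}=(A_1-\tilde A)x_t+w_t+F_tx_t,\qquad\|F_t\|\le\epsilon.
\]

Let $d_t$ be the distance from $x_t$ to the span of the earlier states, and let $f$ be the corresponding orthogonal component of $x_t$. Then $(f,0)^\top\Sigma_t^{-1}(f,0)=nd_t^2/\alpha^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:novel}
(x_t,u)^\top\Sigma_t(x_t,u)\ge\alpha^2d_t^2/n\qquad\text{for every }u.
\end{equation}

Call $t$ \emph{fresh} if it starts an episode or if $t=2$. At a fresh time, $\theta_1$ and the sample in use are conditionally independent given $h_t$, each with law $\mu_t$. For $t=2$ this holds because $z_1=0$. The times $1,2,3$ are all fresh. Put
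\[
s_t^2=1+2(x_t,0)^\top\Sigma_t(x_t,0),\qquad g_t=\big((A_1-\tilde A)x_t+w_t\big)/s_t,
\]
and let $\Pi_t$ project onto the orthogonal complement of $x_1,\dots,x_t$. Consider the event
\begin{equation}\label{eq:good}
(1-\epsilon)\sqrt n\le|\Pi_tg_t|\le|g_t|\le(1+\epsilon)\sqrt n.
\end{equation}

If the two parameters were drawn independently from $\bar\mu_t$, then $g_t$ would be standard Gaussian. For $t\le\epsilon n/2$, \eqref{eq:good} would then fail with probability at most $e^{-3\kappa'n}$, for some $\kappa'>0$ depending on $\epsilon$. Truncation multiplies this probability by at most $\bar\mu_t(\Omega_1)^{-2}$. Moreover, for $a>0$,
\[
\pp_{\mu_1}\big(\bar\mu_t(\Omega_1)\le a\big)=\frac{\ee_{\bar\mu_1}\big[\bar\mu_t(\Omega_1)\mathbf 1\{\bar\mu_t(\Omega_1)\le a\}\big]}{\bar\mu_1(\Omega_1)}\le2a.
\]
Taking $a=e^{-\kappa'n}$, we see that \eqref{eq:good} holds at all fresh times $t\le\epsilon n/2$ with probability at least $1-3ne^{-\kappa'n}$. We work on this event.

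Suppose that $t$ is fresh and $|x_t|\le2d_t$, as is the case for $t=1$. By \eqref{eq:novel}, $s_t\sqrt n\ge d_t$, so $|F_tx_t|\le2\epsilon s_t\sqrt n$. Therefore
\[
(1-3\epsilon)s_t\sqrt n\le d_{t+1}\le|x_{t+1}|\le(1+3\epsilon)s_t\sqrt n.
\]
This gives $|x_{t+1}|\le2d_{t+1}$ and $d_{t+1}^2\ge\chi n+2\alpha^2\chi d_t^2$.

Along this induction, $d_t^2\ge2\chi n$ for $t\ge3$. Then \eqref{eq:novel} gives $z_t^\top\Sigma_tz_t>1$, so $\det\Sigma_{t+1}<\frac12\det\Sigma_t$ and $t+1$ is fresh. The induction thus continues up to $t=\lfloor\epsilon n/2\rfloor$, where $|x_t|^2\ge\chi n(2\alpha^2\chi)^{t-2}$. Lemma~\ref{lm:basic}(b), with $M=O(n)$, completes the proof.
\end{proof}

\section{Conclusion}

For the Gaussian priors used in Bayesian LQ control, we have shown that learning at quasi-polynomial cost is possible precisely when, up to an arbitrarily small margin, a fixed linear controller already handles all but polylogarithmically many directions. Thompson sampling attains this once it is built around that controller and confined to a few inputs. In its original form it can incur exponential cost on a stable plant.

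The result has limits. The exponents in the two theorems do not match, so they do not separate polynomial from quasi-polynomial regret, and they do not decide the critical gain $\gamma_*$ itself. Theorem~\ref{thm:upper} discards a set of prior mass at most $e^{-k}$, and we have not addressed the computational cost of sampling from the truncated posterior.

\appendix

\begin{proof}[Proof of Lemma \ref{lm:basic}]
(a) Sharper bounds of this type appear in \cite{mania,simchowitz}. Boundedness follows from \eqref{eq:riccati}, so it is enough to treat $\epsilon=\|\theta'-\theta\|\le M^{-C'}$ for a large constant $C'$. Let $S,G$ belong to $\theta$, and put $F=A'+B'G$. Then
\[
Q+G^\top RG+F^\top SF\preceq S+M^C\epsilon I.
\]
Since $Q\succeq I/M$, the matrix $S^+=(1+M^{C'}\epsilon)S$ satisfies $Q+G^\top RG+F^\top S^+F\preceq S^+$. Hence $S(\theta')\preceq S^+$. By symmetry, $\|S(\theta')-S(\theta)\|\le M^{C'+1}\epsilon$. The formula for $G$ in \eqref{eq:riccati} gives the claim.

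(b) We may assume that the regret is finite. Let $r_t=\ee\sum_{s=T_0+1}^t(c_s-J(\theta_1))$, so that $r_{T_0}=0$. For $t>T_0$, \eqref{eq:bellman} gives
\[
r_{t-1}\ge-\ee[x_t^\top S(\theta_1)x_t]\ge-M^2\ee[c_t].
\]
As $J\le M^2$, it follows that $r_t\ge(1-M^{-2})r_{t-1}-M^2$. By induction $r_T\ge-M^4$, which implies (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:sketch}]
Fix $\theta\in\Omega_1$. Its noise-free optimal trajectory can be reproduced by suitable offsets. So from each $y_0$ there is a trajectory of \eqref{eq:lift} with
\begin{equation}\label{eq:l2}
\sum_j\big(|y_j|^2+|o_j|^2\big)\le\Gamma|y_0|^2.
\end{equation}

Let $r$ be the number of eigenvalues of $P$ of modulus greater than $3/4$. Weyl's product inequality gives $(3/4)^r\le(2\Gamma)^k2^{-r}$, so $r\le k^C$. Let $\mathcal V$ be the invariant subspace of the other eigenvalues, and let $P'$ be the restriction of $P$ to $\mathcal V$. We claim that
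\begin{equation}\label{eq:decay}
\|(P')^j\|\le\Gamma(7/8)^j.
\end{equation}

Write $P'=P_0+P_1$ with $\|P_0\|\le1/2$, $\|P_1\|\le\|P\|$ and $\operatorname{rank}P_1<k$. For complex $|s|<4/3$ we have $\|(I-sP_0)^{-1}\|\le3$ and
\[
I-sP'=(I-sP_0)F(s),\qquad F(s)=I-s(I-sP_0)^{-1}P_1.
\]
Fewer than $k$ singular values of $F(s)$ exceed one. So both $|\det F|$ and $|\det F|\,\|F^{-1}\|$ are at most $b=(1+4\|P\|)^k\le\Gamma$.

The function $\det F$ has no zero in the disc. Hence $\log(b/|\det F|)$ is harmonic and nonnegative there, with value $\log b$ at the origin. By Harnack's inequality it is at most $13\log b$ on $|s|=8/7$. On that circle $\|(I-sP')^{-1}\|\le3b^{13}$, and Cauchy's estimate gives \eqref{eq:decay}.

Let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. Let the columns of $U$, at most $r$ in number, be an orthonormal basis of the row space of $\Pi D$. Draw $H$ with independent $N(0,1)$ entries and $p=k^C$ columns, for a large integer $C$. With probability at least $1-e^{-k}$, we have $\|H\|\le\Gamma$ and $U^\top H$ has a right inverse of norm at most one. In that case we can choose $\nu_j$ with $U^\top H\nu_j=U^\top o_j$ and $|\nu_j|\le|o_j|$.

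Then $D(H\nu_j-o_j)\in\mathcal V$. Using the offsets $H\nu_j$ in place of $o_j$ therefore changes the trajectory by the response of $P'$ to this forcing. By \eqref{eq:l2} and \eqref{eq:decay}, the new trajectory has $\sum_j(|y_j|^2+|\nu_j|^2)\le\Gamma|y_0|^2$. This is the required bound on the Riccati solution.

By Fubini's theorem, one matrix $H$ works for a set of plants of $\mu_1$-mass at least $1-e^{-k}$. Let $\Omega'$ be the set of all $\theta\in\Omega_1$ for which the bound holds with this $H$. It is closed, because the optimal cost is an increasing limit of finite-horizon costs, and these are continuous in $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:est}]
Let $\mathcal A=\{\bar w\le C\sqrt{d\lambda}\}$ be the event from \eqref{eq:wbar}. On $\mathcal A$, Lemma~\ref{lm:state} gives $|z_t|\le b:=\Gamma\sqrt\lambda$ for $t\le\tau$. Put $V=\sum_{t\le\tau}z_tz_t^\top$ and $\delta=1/(8b)$, and fix a unit vector $a=(a_x,a_u)\in\R^d$.

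If $|a_u|\ge\delta$, then, given everything before $\eta_t$ is drawn, $|a^\top z_t|\ge\delta/2$ with probability at least $1/2$. Otherwise $|a_x|\ge1/2$. In that case, given everything before $w_{t-1}$ is drawn, $|a_x^\top x_t|\ge1/4$ with probability at least $1/2$. On $\mathcal A$ this again implies $|a^\top z_t|\ge\delta/2$. In both cases Azuma's inequality gives
\[
\pp\big(\mathcal A\cap\{a^\top Va<\tau\delta^2/16\}\big)\le e^{-c\tau}.
\]

On $\mathcal A$ we also have $\|V\|\le\tau b^2$. Take a union bound over a $\delta/(8b)$-net of the sphere, which has at most $(Cb^2)^d$ points. For large $\Gamma_1$ it shows that $V\succeq\tau\delta^2I/64$ on $\mathcal A$, except with probability $T^{-2}$.

Let $\check\theta=(I+V)^{-1}\sum_{t\le\tau}z_tx_{t+1}^\top$. By \cite[Theorem 2]{aps} and a union bound, with probability at least $1-T^{-2}$ every column $f$ of $\check\theta-\theta_1$ satisfies
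\[
|(I+V)^{1/2}f|\le M+\sqrt{\log\det(I+V)+2\log(nT^2)}.
\]
Hence $\|\check\theta-\theta_1\|^2\le\Gamma\lambda^2/\tau$ except with probability $3T^{-2}$. The estimate $\check\theta$ is a function of $h_{\tau+1}$, and $(\theta^\sharp,h_{\tau+1})$ has the law of $(\theta_1,h_{\tau+1})$. So the same bound holds for $\|\check\theta-\theta^\sharp\|^2$, with the same probability. The triangle inequality completes the proof.
\end{proof}

\end{document}
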